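# CONVEX MOREAU ENVELOPES, NONEXPANSIVE PROXIMAL MAPPINGS AND A CHARACTERIZATION OF SYMMETRIC HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a single Moreau–Yosida approximation $f_\lambda$ reveals about a proper lower semicontinuous function $f$ on a finite dimensional Hadamard manifold $M$. First, the convexity of $f_\lambda$ is characterized in terms of the subdifferential of $f$. It implies the convexity of $f$, for every $f$, only when $M$ is flat. Then, we show that there is a least number $\theta(M)\ge0$ such that $f_{\theta(M)\lambda}$ is convex whenever the proximal mapping with parameter $\lambda$ is nonexpansive. This number is $0$ if $M$ is flat, is $1/2$ if $M$ is a nonflat symmetric space, and lies in $(1/2,1]$ in all other cases. A sharp upper bound under curvature pinching is also proved.

*Key words and phrases.* Hadamard manifolds, Subdifferential, Moreau envelope, Proximal mapping, Symmetric spaces.

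*Mathematics Subject Classification:* 58C05, 49J52, 47H05, 53C35.

## 1. Introduction

The subject of this paper is the recovery of convexity from one Moreau envelope or one proximal mapping. Correa, Jofré and Thibault [6] characterized lower semicontinuous convex functions by the monotonicity of their subdifferentials, and Hosseini [9] extended this characterization to Hadamard manifolds. The proof in [9] passes from $f$ to its envelopes

$$f_\lambda(x):=\inf_{y\in M}\Big\{f(y)+\frac1{2\lambda}d(x,y)^2\Big\},\qquad \lambda>0. \tag{1.1}$$

It shows that all of them are convex and returns to $f$ by letting $\lambda\downarrow0$. Is one value of $\lambda$ enough, and if not, how much convexity does one value give? The same can be asked of the proximal mapping $P_\lambda$, which assigns to $x$ the set of minimizers in (1.1).

In $\mathbb R^n$ one value is enough. Wang [16] proved that $f$ is convex as soon as one envelope is. Rockafellar [14] proved that $f$ is convex if one proximal mapping is firmly nonexpansive. Luo, Wang and Yang [11] showed that nonexpansiveness already suffices.

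On Hadamard manifolds, the known results go in the other direction or assume more. A convex function has convex envelopes and nonexpansive proximal mappings; see [1, 2]. Monotonicity of a vector field is equivalent to firm nonexpansiveness of all its resolvents; see [10]. Envelopes of convex functions can fail to be convex in positive curvature [12] and in the Wasserstein space, where the consequences of the convexity of all envelopes are studied in [7]. We know of no work on the two single-parameter questions for curved manifolds.

We prove that both Euclidean converses, from a convex envelope and from a nonexpansive proximal mapping, fail on every nonflat Hadamard manifold, and we determine what replaces them. In Section 2, the proper lower semicontinuous functions with $f_\lambda$ convex are characterized by a growth condition and a monotonicity property of $\partial f$ (Theorem 2.2). For $C^2$ functions this becomes a pointwise inequality (Theorem 2.4). These classes increase strictly with $\lambda$ unless $M$ is flat (Theorem 2.6).

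Section 3 contains the main result (Theorem 3.4). There is a least number $\theta(M)\ge 0$ such that, for all proper lower semicontinuous $f$ and all $\lambda>0$,

$$P_\lambda\text{ is nonexpansive}\ \Longrightarrow\ f_{\theta(M)\lambda}\text{ is convex},$$

where $f_0:=f$. Moreover,

$$\theta(M)=0\ \text{ if $M$ is flat},\qquad \theta(M)=\tfrac12\ \text{ if $M$ is symmetric and not flat},\qquad \tfrac12<\theta(M)\le1\ \text{ otherwise}.$$

Thus an implication of convex analysis singles out the symmetric spaces among all Hadamard manifolds. If the sectional curvature lies in $[-\beta^2,-\alpha^2]$, where $0\le\alpha\le\beta$ and $\beta>0$, then $\theta(M)\le\beta/(\alpha+\beta)$. Equality holds for suitable surfaces (Theorem 3.5). For a general nonsymmetric manifold we obtain bounds and no formula.

The number $1/2$ has a precedent for operators on Hilbert spaces, whose resolvents are nonexpansive exactly when the operators are $(-1/2)$-comonotone [4]. For proximal mappings on $\mathbb R^n$ it is invisible, because of [11].

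We now fix the notation; for the Riemannian background see [15]. Throughout, $M$ is a Hadamard manifold of finite dimension $n\geq2$, and $f:M\to(-\infty,+\infty]$ is proper and lower semicontinuous. For $\lambda>0$, saying that $f_\lambda$ is *convex* includes that it is real-valued. Saying that $P_\lambda$ is *nonexpansive* means that it is everywhere defined, single-valued and $1$-Lipschitz. The manifold is *symmetric* if every reflection $\exp_p v\mapsto\exp_p(-v)$ is an isometry.

For $\xi\in T_yM$ we put $\gamma_\xi(t)=\exp_y(t\xi)$, and $G_t\xi=\gamma_\xi'(t)$ denotes the geodesic flow.

**Definition 1.1.** *A set-valued vector field $A$, identified with a subset of $TM$, is monotone if*
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad\text{for all }u\in A(x),\ v\in A(y).$$
*Its Yosida approximation with parameter $\lambda>0$ is $A_\lambda:=G_\lambda(A)$.*

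The proximal subdifferential $\partial_Pf(y)$ is the convex set of gradients at $y$ of the $C^2$ functions that touch $f$ from below at $y$. As in [9], $\partial f(y)\supset\partial_Pf(y)$ denotes the Clarke–Rockafellar subdifferential of $f\circ\exp_y$ at $0$. We use the following theorem of Rockafellar [13], read in the chart $\exp_y$.

**Theorem 1.2.** *Let $y\in\operatorname{dom}f$, and consider sequences $\xi_k\in\partial_Pf(y_k)$ with $y_k\to y$ and $f(y_k)\to f(y)$. Let $L$ be the set of all limits of such $\xi_k$, and let $L^\infty$ be the set of all limits of $t_k\xi_k$ with $t_k\downarrow0$. Then $\partial f(y)=\operatorname{clconv}(L+L^\infty)$.*

For $s,t>0$ and $x,y,z\in M$ we have

$$\frac{d(y,x)^2}{s+t}\le\frac{d(y,z)^2}{s}+\frac{d(z,x)^2}{t}, \tag{1.2}$$

with equality exactly when $z$ divides the geodesic from $y$ to $x$ in the ratio $s:t$. The next lemma collects standard consequences of coercivity, of (1.2), and of the joint convexity of $d^2$; see [1, 2].

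**Lemma 1.3.** *(a) Assume that $f_\mu$ is finite at one point and $0<\lambda<\mu$. Then $f_\lambda$ is real-valued and locally Lipschitz, and $P_\lambda$ is locally bounded, with nonempty values and closed graph. Moreover, $f_\lambda\uparrow f$ as $\lambda\downarrow0$.*

*(b) One has $(f_\lambda)_\mu=f_{\lambda+\mu}$. If $f_\lambda$ is convex for some $\lambda\geq0$, then $f\ge-C(1+d(x_0,\cdot))$ for some $C$ and $x_0$, and $f_\mu$ is convex for every $\mu>\lambda$.*

Along a geodesic $\gamma$, write $K=-R(\cdot,\gamma')\gamma'$. This operator is symmetric and nonnegative, and the Jacobi equation is $Y''=KY$. Hence every Jacobi field satisfies

$$(|Y|^2)''=2|Y'|^2+2\langle KY,Y\rangle\ge 2|Y'|^2. \tag{1.3}$$

Let $I_t(Z)=\int_0^t\big(|Z'|^2+\langle KZ,Z\rangle\big)$ be the index form along $\gamma_\xi$, where $\xi\in T_yM$. For $t>0$, define symmetric operators $Q_t(\xi)$ and $D_t(\xi)$ on $T_yM$ by

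$$\langle Q_t(\xi)v,v\rangle=\min_{Z(0)=v}I_t(Z),\qquad \langle D_t(\xi)v,v\rangle=\min_{Z(0)=v,\ Z(t)=0}I_t(Z),$$

and put $Q_0=0$. The minimizers are unique. They are the Jacobi fields with $Z(0)=v$ and $Z'(t)=0$, respectively $Z(t)=0$, and $-Z'(0)$ equals $Q_tv$, respectively $D_tv$. In particular, both operators are continuous in $\xi$. By the second variation formula, $D_t(\xi)$ is the Hessian at $y$ of $d(\gamma_\xi(t),\cdot)^2/2t$.

Finally, $S_t(\xi):T_yM\to T_{\gamma_\xi(t)}M$ is the isomorphism $Y'(0)\mapsto Y(t)$, where $Y$ ranges over the Jacobi fields with $Y(0)=0$.

**Lemma 1.4.** *(a) One has $0\le Q_s\le Q_t$ for $s\le t$, and $Q_s<D_t$ for all $s\geq0$, $t>0$. Moreover, $Q_t(\xi)\xi=0$.*

*(b) Let $H$ be a symmetric operator on $T_yM$, and let $Y$ be the Jacobi field with $Y(0)=v$ and $Y'(0)=Hv$. Then, for $t>0$,*
$$Y(t)=S_t(H+D_t)v,\qquad \langle Y'(t),Y(t)\rangle=\langle Hv,v\rangle+I_t(Y)\ge\langle(H+Q_t)v,v\rangle .$$

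*Proof.* (a) The integrand of $I_t$ is nonnegative, so $Q_t$ is nonnegative and nondecreasing. Extension of $Z$ by zero shows that $D_t$ is nonincreasing. For $v\neq0$, the minimizer for $Q_r$ has $Z'(r)=0$, so it cannot vanish at $r$. Therefore $Q_s\le Q_r<D_r\le D_t$ for $r=\max(s,t)$. The last claim follows from $I_t(\gamma_\xi')=0$.

(b) For the first identity, subtract from $Y$ the minimizer for $D_t$. The second is an integration by parts. $\square$

## 2. Characterization of functions with a convex envelope

Our first task is to relate the envelopes with different parameters when $f$ is not assumed to be convex. The two-sided support argument in the next proof is familiar from Hamilton–Jacobi theory; see [5].

**Lemma 2.1.** *Assume that $P_\lambda$ is everywhere defined, single-valued and continuous. Let $\gamma_x:[0,\lambda]\to M$ be the geodesic from $P_\lambda(x)$ to $x$, and put $\Psi_t(x)=\gamma_x(t)$. Then, for $0<t\le\lambda$, the map $\Psi_t$ is a bijection of $M$ with locally Lipschitz inverse, $f_t$ is of class $C^1$, and*
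$$P_t(\Psi_t(x))=P_\lambda(x),\qquad \nabla f_t(\Psi_t(x))=\gamma_x'(t).$$
*For $0<t<\lambda$, the field $\nabla f_t$ is locally Lipschitz.*

*Proof.* Write $P=P_\lambda$. We have
$$d(x',Px')^2-d(x,Px')^2\le2\lambda\big(f_\lambda(x')-f_\lambda(x)\big)\le d(x',Px)^2-d(x,Px)^2 .$$
Together with the continuity of $P$, this settles the case $t=\lambda$.

Let $t<\lambda$ and $z=\Psi_t(x)$. By (1.2), for all $y'$ and $z'$,
$$f_\lambda(x)\le f(y')+\frac{d(y',z')^2}{2t}+\frac{d(z',x)^2}{2(\lambda-t)},$$
with equality exactly for $y'=Px$ and $z'=z$. Hence $P_t(z)=Px$, and

$$f_\lambda(x)-\frac{d(\cdot,x)^2}{2(\lambda-t)}\ \le\ f_t\ \le\ f(Px)+\frac{d(\cdot,Px)^2}{2t}, \tag{2.1}$$

with equality at $z$. Adding the inequalities that express the minimality of $P_t(z)$ and of $P_\lambda(z)$, each tested at the other point, gives

$$d(z,Px)\le d(z,Pz). \tag{2.2}$$

To prove that $\Psi_t$ is onto, fix $z\in M$ and define a continuous map of $T_zM$ by
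$$T(v)=-\frac{\lambda-t}{t}\exp_z^{-1}P(\exp_zv).$$
Assume that $v=\kappa T(v)$ with $\kappa\in[0,1]$, and put $x=\exp_zv$. Then $z=\Psi_s(x)$, where $s\in[t,\lambda]$ is given by $(\lambda-s)/s=\kappa(\lambda-t)/t$. By (2.2), which is trivial for $s=\lambda$, we get $|v|\le\frac{\lambda-t}{t}d(z,Pz)$. The Leray–Schauder theorem [8, Theorem 11.3] therefore gives a fixed point $v$ of $T$, and then $z=\Psi_t(\exp_zv)$.

Thus (2.1) is available at every $z$. By (2.2), the points $x$ and $Px$ stay bounded when $z$ does. In charts, $f_t$ is then locally semiconcave and semiconvex, so it has a locally Lipschitz gradient [5, Corollary 3.3.8]. From (2.1) we obtain $\nabla f_t(z)=\gamma_x'(t)$. Consequently $x=\exp_z((\lambda-t)\nabla f_t(z))$, which proves the claim about the inverse. $\square$

We can now give the counterpart of [9, Theorem 2.8] for a single envelope.

**Theorem 2.2.** *Let $\lambda>0$. Then $f_\lambda$ is convex if and only if $f_\mu$ is real-valued for some $\mu>\lambda$ and $(\partial f)_\lambda$ is monotone. In this case $\partial f=\partial_Pf$ and $(\partial f)_\lambda=\nabla f_\lambda$. Moreover, for $\xi\in T_yM$,*

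$$\xi\in\partial f(y)\iff P_\lambda(\gamma_\xi(\lambda))=y. \tag{2.3}$$

*Proof.* We start with a general observation. Let $y\in P_\lambda(x)$ and $\xi=\lambda^{-1}\exp_y^{-1}x$. Then $\xi\in\partial_Pf(y)$. The function $f(y)+d(\cdot,y)^2/2\lambda$ touches $f_\lambda$ from above at $x$, and its gradient there is $G_\lambda\xi$.

Assume the two conditions. By Lemma 1.3(a) we may choose such a vector $V(x)=G_\lambda\xi$ at every $x$. Along a geodesic $c$, the locally Lipschitz function $f_\lambda\circ c$ has derivative $\langle V(c(s)),c'(s)\rangle$ wherever it is differentiable. This is nondecreasing in $s$, because $V\subset(\partial f)_\lambda$. Hence $f_\lambda$ is convex.

For the converse, assume that $f_\lambda$ is convex. By Lemma 1.3, all $f_\mu$ with $\mu>0$ are real-valued. We proceed in three steps.

(i) *Lemma 2.1 applies.* A real-valued convex function that is touched from above by a smooth function is differentiable at the point of contact. Thus every $y\in P_\lambda(x)$ equals $\exp_x(-\lambda\nabla f_\lambda(x))$. So $P_\lambda$ is single-valued, and it is continuous by Lemma 1.3(a).

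(ii) *The equivalence (2.3) holds with $\partial_Pf$ in place of $\partial f$.* One implication is the observation above. For the other, let $\xi\in\partial_Pf(y)$. In view of the lower bound in Lemma 1.3(b), there is $\sigma>0$ such that
$$f(z)\ge f(y)+\langle\xi,\exp_y^{-1}z\rangle-\sigma d(y,z)^2\qquad\text{for all }z\in M.$$
Since $d(z,\gamma_\xi(t))\ge|\exp_y^{-1}z-t\xi|$, it follows that $y\in P_t(\gamma_\xi(t))$ for $0<t<\min(\lambda,1/(2\sigma))$. By Lemma 2.1, $\gamma_\xi(t)=\Psi_t(x)$ for some $x$, and $P_\lambda(x)=y$. The geodesics $\gamma_\xi$ and $\gamma_x$ agree at $0$ and $t$, so $x=\gamma_\xi(\lambda)$.

(iii) *One has $\partial f=\partial_Pf$.* By (ii), the graph of $\partial_Pf$ is closed. Hence, in Theorem 1.2, $L=\partial_Pf(y)$ is closed and convex. Let $\eta=\lim t_k\xi_k\in L^\infty$. By (ii) and Lemma 2.1, $P_{t_k}(\exp_{y_k}(t_k\xi_k))=y_k$ for large $k$. Therefore, for $z\in\operatorname{dom}f$,
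$$2t_kf(z)+d(z,\exp_{y_k}(t_k\xi_k))^2\ge2t_kf(y_k)+|t_k\xi_k|^2 .$$
In the limit we see that $\varphi=\frac12\big(|\eta|^2-d(\cdot,\exp_y\eta)^2\big)$ is nonpositive on $\operatorname{dom}f$. Moreover, $\varphi(y)=0$ and $\nabla\varphi(y)=\eta$. Adding $\varphi$ to a function that touches $f$ from below at $y$ shows that $L+\eta\subset L$. Thus $\partial f(y)=L$.

By (ii), (iii) and Lemma 2.1, $(\partial f)_\lambda=\nabla f_\lambda$. This field is monotone because $f_\lambda$ is convex. $\square$

The growth condition cannot be omitted. For $f(y)=-|y|^2/2\nu$ on $\mathbb R^n$ with $0<\nu<\lambda$, the field $(\partial f)_\lambda(x)=x/(\lambda-\nu)$ is monotone, while $f_\lambda\equiv-\infty$.

For $C^2$ functions we shall obtain a local criterion that needs no growth condition. Put $\Phi_\lambda(y)=\exp_y(\lambda\nabla f(y))$.

**Lemma 2.3.** *Let $f\in C^2(M)$ and $\lambda>0$. Assume one of the following:*

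*(a) $f$ is bounded from below and $\operatorname{Hess}f+D_\lambda(\nabla f)>0$ on $M$;*

*(b) $\operatorname{Hess}f+Q_\mu(\nabla f)\ge0$ on $M$ for some $\mu\ge0$.*

*Then $\Phi_\lambda$ is a $C^1$ diffeomorphism of $M$, $P_\lambda=\Phi_\lambda^{-1}$, and $d\Phi_\lambda=S_\lambda(\operatorname{Hess}f+D_\lambda)$.*

*Proof.* The formula for $d\Phi_\lambda$ and its invertibility follow from Lemma 1.4. The points of $\Phi_\lambda^{-1}(x)$ are the critical points of $F_x=f+d(x,\cdot)^2/2\lambda$. It remains to show that $F_x$ has exactly one critical point, and that it is a minimizer.

We use the following fact. If all critical points of a coercive $C^2$ function on $M$ are nondegenerate local minima, then there is only one. Indeed, their basins under the negative gradient flow are disjoint open sets which cover $M$. In case (a), this applies directly to $F_x$.

In case (b), fix $r_0>0$. Choose $\psi\in C^2[0,\infty)$ with $\psi''>0$ and $\psi(r)=r^2/2\lambda$ on $[0,r_0]$, growing so fast that $F=f+\psi(d(x,\cdot))$ is coercive. Let $y\ne x$ be a critical point of $F$. Put $\xi=\nabla f(y)$, $r=d(x,y)$ and $t=r/\psi'(r)$, so that $x=\gamma_\xi(t)$.

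The Hessian of $\psi(d(x,\cdot))$ at $y$ agrees with $D_t(\xi)$ on $\xi^\perp$, and it has $\xi$ as an eigenvector with eigenvalue $\psi''(r)>0$. By Lemma 1.4(a) it is strictly larger than $Q_\mu(\xi)$. Hence $\operatorname{Hess}F(y)>0$. The same is true if $x$ itself is critical, since $Q_\mu(0)=0$. Thus $F$ has exactly one critical point.

As $r_0$ is arbitrary, $F_x$ has at most one critical point, and such a point minimizes $F_x$. This holds for every parameter, so $f_{2\lambda}$ is finite on the image of $\Phi_{2\lambda}$. By Lemma 1.3(a), $F_x$ has a minimizer for every $x$. $\square$

**Theorem 2.4.** *Let $f\in C^2(M)$ and $\lambda\ge0$. Then $f_\lambda$ is convex if and only if*

$$\operatorname{Hess}f+Q_\lambda(\nabla f)\ge0\quad\text{on }M. \tag{2.4}$$

*Proof.* The case $\lambda=0$ is classical, so let $\lambda>0$. Assume that $f_\lambda$ is convex. Fix $y$, put $\gamma=\gamma_{\nabla f(y)}$, and let $Z$ be a smooth field along $\gamma$. For the curves $c_s(t)=\exp_{\gamma(t)}(sZ(t))$ we have
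$$f(c_s(0))+\frac12\int_0^\lambda|c_s'(t)|^2dt\ \ge\ f_\lambda(c_s(\lambda)),$$
with equality at $s=0$ by (2.3). The right-hand side is convex in $s$. Hence the second derivative of the left-hand side at $s=0$ is nonnegative. This derivative is $\operatorname{Hess}f(Z(0),Z(0))+I_\lambda(Z)$, and (2.4) follows.

Conversely, assume (2.4). By Lemmas 2.3 and 2.1, $\nabla f_\lambda\circ\Phi_\lambda=G_\lambda\circ\nabla f$, so $f_\lambda$ is of class $C^2$. Let $Y$ be a Jacobi field along $\gamma_{\nabla f(y)}$ with $Y'(0)=\operatorname{Hess}f(y)\,Y(0)$. Differentiation and Lemma 1.4(b) give
$$\operatorname{Hess}f_\lambda(Y(\lambda),Y(\lambda))=\langle Y'(\lambda),Y(\lambda)\rangle\ge0 .$$
The vectors $Y(\lambda)$ fill the tangent space at $\Phi_\lambda(y)$. Hence $f_\lambda$ is convex. $\square$

To construct examples, we must realize a given gradient and Hessian by a globally defined function. The next lemma is a special case of Gromov's local flexibility lemma, proved by Bär and Hanke [3, Theorem 1.2]. We include the short argument for this case. Let $\mathcal J$ be the bundle of pairs $(\xi,H)$, where $\xi\in T_yM$ and $H$ is a symmetric operator on $T_yM$.

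**Lemma 2.5.** *Let $\mathcal U\subset\mathcal J$ be open and contain all pairs with $H>0$. Assume that $\{H:(\xi,H)\in\mathcal U\}$ is connected for every $\xi$. Then, for each $(\xi,H)\in\mathcal U$ with base point $y$, there is $f\in C^\infty(M)$ such that $(\nabla f,\operatorname{Hess}f)$ takes values in $\mathcal U$ and equals $(\xi,H)$ at $y$. Outside a compact set, $f=\frac12d(p,\cdot)^2$, where $p=\exp_y(-\xi)$.*

*Proof.* The function $F=\frac12d(p,\cdot)^2$ has positive definite Hessian, and $\nabla F(y)=\xi$. Choose a smooth path $H_s$, $0\le s\le1$, from $\operatorname{Hess}F(y)$ to $H$ with $(\xi,H_s)\in\mathcal U$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. In normal coordinates $w$ at $y$, put
$$\sigma(w)=\chi\big(\varepsilon\log(1/|w|)\big),\qquad f=F+\tfrac12\big\langle(H_{\sigma(w)}-H_0)w,w\big\rangle .$$
Since $\sigma=1$ near $w=0$, the function $f$ is smooth and has the required gradient and Hessian at $y$. It equals $F$ for $|w|\ge e^{-1/\varepsilon}$.

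The first and second derivatives of $\sigma$ are $O(\varepsilon/|w|)$ and $O(\varepsilon/|w|^2)$. Hence, for $|w|\le e^{-1/\varepsilon}$, we have in these coordinates
$$\nabla f=\xi+O(|w|),\qquad \operatorname{Hess}f=H_{\sigma(w)}+O(\varepsilon+|w|).$$
The path is a compact subset of the open set $\mathcal U$, so any sufficiently small $\varepsilon>0$ works. $\square$

**Theorem 2.6.** *Assume that $M$ is not flat and $0\le\lambda<\mu$. Then there is $f\in C^\infty(M)$ such that $f_\mu$ is convex and $f_\lambda$ is not. Consequently, for a given $\mu>0$, the convexity of $f_\mu$ implies that of $f$ for all proper lower semicontinuous $f$ if and only if $M$ is flat.*

*Proof.* Choose $\xi$ such that $K(t_0)\ne0$ along $\gamma_\xi$ for some $t_0\in(\lambda,\mu)$. By (1.3), the Jacobi fields with $Z'(\mu)=0$ satisfy $|Z(t_0)|\ge|Z(\mu)|$, so their values at $t_0$ fill the tangent space. Choose one with $\langle KZ,Z\rangle(t_0)>0$, and put $v=Z(0)$. Then
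$$\langle Q_\mu(\xi)v,v\rangle=I_\mu(Z)>I_\lambda(Z)\ge\langle Q_\lambda(\xi)v,v\rangle .$$
Hence, for small $\delta>0$, the operator $H=\delta\,\mathrm{id}-Q_\mu(\xi)$ satisfies $H+Q_\mu(\xi)>0$, while $H+Q_\lambda(\xi)$ has a negative eigenvalue. Apply Lemma 2.5 to the set $\mathcal U$ defined by $H+Q_\mu>0$, and then apply Theorem 2.4. The flat case of the last assertion is the result of [16]. $\square$

## 3. Nonexpansive proximal mappings and characterization of symmetric spaces

Replacing $f$ by $\lambda f$ turns $P_\lambda$ into $P_1$, and $(\lambda f)_t=\lambda f_{t\lambda}$. Therefore it is enough to study $P_1$. In this section, $Q_t$, $D_t$ and $S_t$ keep their meaning from Section 1.

**Definition 3.1.** *Let $\theta(M)$ be the infimum of all $t>0$ with the following property: $f_t$ is convex for every proper lower semicontinuous $f$ whose proximal mapping $P_1$ is nonexpansive.*

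We estimate $\theta(M)$ from both sides by means of Jacobi fields. Let $\rho(M)$ be the supremum of all $\tau\in(0,1)$ for which some geodesic $\gamma:[0,1]\to M$, of any speed, carries a Jacobi field $J$ with

$$J'(\tau)=0,\qquad |J(\tau)|<|J(0)|\le|J(1)| . \tag{3.1}$$

We put $\rho(M)=0$ if there is no such $\tau$.

**Lemma 3.2.** *If $P_1$ is nonexpansive, then $f_t$ is convex for every $t\in(0,1]$ with $t\ge\rho(M)$. In particular, $\theta(M)\le\rho(M)\le1$.*

*Proof.* We use the notation of Lemma 2.1. The field $V(x)=\nabla f_1(x)=-\exp_x^{-1}P_1(x)$ is locally Lipschitz, and $\Psi_s(x)=\exp_x((s-1)V(x))$. Thus $\Psi_s$ is locally bi-Lipschitz for $0<s\le1$.

Fix a point $x$ at which $V$ is differentiable. For $u\in T_xM$, the field $Y_u(s)=d\Psi_s(x)u$ is the Jacobi field along $\gamma_x$ with $Y_u(1)=u$ and $Y_u'(1)=\nabla_uV$. The map $u\mapsto Y_u(s)$ is an isomorphism for $0<s\le1$. Since $\Psi_0=P_1$, we also have

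$$|Y_u(0)|\le|Y_u(1)| . \tag{3.2}$$

Define
$$q_s(u,\tilde u)=\langle Y_u'(s),Y_{\tilde u}(s)\rangle .$$
The form $q_1$ is symmetric because $V$ is a gradient. The Wronskian of two Jacobi fields is constant, so every $q_s$ is symmetric. By (1.3), $q_s(u,u)=\frac12(|Y_u|^2)'(s)$ is nondecreasing in $s$. Together with (3.2), this gives $q_1\ge0$.

We claim that $q_t\ge0$. Otherwise
$$\tau:=\min\{s\in[t,1]:q_s\ge0\}>t .$$
Let $N$ be the space of all $u$ with $Y_u'=0$ on $[0,\tau]$. It lies in the kernel of $q_s$ for every $s\le\tau$. If $q_\tau$ were positive definite on a complement of $N$, then $q_s\ge0$ for $s$ slightly smaller than $\tau$, contrary to the choice of $\tau$. Hence some $u\notin N$ lies in the kernel of $q_\tau$.

Put $J=Y_u$. Then $J'(\tau)$ is orthogonal to all $Y_{\tilde u}(\tau)$, so $J'(\tau)=0$. Since $J'$ does not vanish identically on $[0,\tau]$, (1.3) gives $|J(0)|>|J(\tau)|$. By (3.2), $\tau<1$ and (3.1) holds. Thus $\tau\le\rho(M)\le t$, a contradiction.

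Now $\nabla f_t\circ\Psi_t=G_{t-1}\circ V$. Therefore $\nabla f_t$ is differentiable at $\Psi_t(x)$, and
$$\operatorname{Hess}f_t(Y_u(t),Y_u(t))=q_t(u,u)\ge0 .$$
By Rademacher's theorem and the properties of $\Psi_t$, such points $\Psi_t(x)$ have full measure in $M$. The geodesic flow preserves the Liouville measure. By Fubini's theorem, almost every geodesic therefore meets the exceptional set in a null set of parameters. Since $\nabla f_t$ is locally Lipschitz, $f_t$ is convex along these geodesics. By continuity, it is convex along all geodesics. $\square$

For the lower bound, a single Jacobi field must be made part of the differential of a nonexpansive proximal mapping. This requires an angle condition in addition to (3.1).

**Lemma 3.3.** *Let $0<\tau<1$, and let $J$ be a Jacobi field along $\gamma_\xi$ with $J'(\tau)=0$ and $\langle KJ,J\rangle(\tau)>0$. Put $a=J(0)$, $b=J(1)$ and $a^*=(S_1(\xi)^{-1})^{\mathsf T}a$. Assume that*

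$$|a|\,|a^*|<\langle a^*,b\rangle . \tag{3.3}$$

*Then there is $f\in C^\infty(M)$ such that $P_1$ is nonexpansive and no $f_t$ with $0\le t<\tau$ is convex. In particular, $\theta(M)\ge\tau$.*

*Proof.* Consider the open set
$$\mathcal U=\big\{(\eta,H)\in\mathcal J:\ H+D_1(\eta)>0,\ \ \|(H+D_1(\eta))^{-1}S_1(\eta)^{-1}\|<1\big\}.$$
If $H>0$, then (1.3) shows that $|Y(1)|>|Y(0)|$ for all nonzero Jacobi fields with $Y'(0)=HY(0)$. By Lemma 1.4, such pairs belong to $\mathcal U$. In the variable $\Sigma=(H+D_1(\eta))^{-1}$, the fiber over $\eta$ is the convex set $\{\Sigma>0:\|\Sigma S_1(\eta)^{-1}\|<1\}$. Hence Lemma 2.5 applies to $\mathcal U$.

Write $S=S_1(\xi)$ and $c=S^{-1}b$, so that $\langle a,c\rangle=\langle a^*,b\rangle>0$. Let $\Pi$ be the orthogonal projection onto $c^\perp$, and define
$$\Sigma_\delta=\frac{\langle a,\cdot\rangle\,a}{\langle a,c\rangle}+\delta\,\Pi .$$
For $\delta>0$ this operator is positive definite, and $\Sigma_\delta c=a$. By (3.3),
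$$\|\Sigma_0S^{-1}\|=\frac{|a|\,|a^*|}{\langle a^*,b\rangle}<1 .$$
Fix $\delta>0$ with $\|\Sigma_\delta S^{-1}\|<1$, and put $H=\Sigma_\delta^{-1}-D_1(\xi)$. Then $(\xi,H)\in\mathcal U$ and $S(H+D_1(\xi))a=b$. A Jacobi field is determined by its values at $0$ and $1$, so Lemma 1.4(b) gives $J'(0)=Ha$.

Let $f$ be the function provided by Lemma 2.5. By Lemma 2.3(a), $P_1$ is of class $C^1$ with $\|dP_1\|<1$, so it is nonexpansive. The convex function $|J|^2$ has a nondegenerate minimum at $\tau$. Therefore, for $0\le t<\tau$,
$$\langle(H+Q_t(\xi))a,a\rangle\le\langle J'(t),J(t)\rangle<0 .$$
By Theorem 2.4, $f_t$ is not convex. $\square$

We are ready for the main result.

**Theorem 3.4.** *Let $M$ be a Hadamard manifold, $f$ a proper lower semicontinuous function on $M$, and $\lambda>0$. If $P_\lambda$ is nonexpansive, then $f_{\theta(M)\lambda}$ is convex. Moreover:*

*(a) $\theta(M)=0$ if and only if $M$ is flat;*

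*(b) $\theta(M)=1/2$ if and only if $M$ is symmetric and not flat;*

*(c) $1/2<\theta(M)\le1$ if and only if $M$ is not symmetric.*

*Proof.* We may take $\lambda=1$. If $\theta(M)=1$, the first assertion is contained in Lemma 3.2. If $\theta(M)<1$, then Lemma 1.3 shows that $f_{\theta(M)}$ is the supremum of the convex functions $f_t$ with $t>\theta(M)$.

The three kinds of manifolds are exhaustive and the three ranges are disjoint. Therefore it suffices to prove the following statements:

(i) if $M$ is flat, then $\theta(M)=0$;

(ii) if $M$ is symmetric, then $\theta(M)\le1/2$;

(iii) if $M$ is not flat, then $\theta(M)\ge1/2$;

(iv) if $M$ is not symmetric, then $\theta(M)>1/2$.

(i) A Jacobi field with $J'(\tau)=0$ is parallel. Hence (3.1) cannot hold, and $\rho(M)=0$.

(ii) The operator $K$ is constant in a parallel frame. Thus a Jacobi field with $J'(\tau)=0$ is even about $\tau$, and $|J(0)|=|J(2\tau)|$. Assume (3.1). The convex function $|J|^2$ is larger at $1$ than at $\tau$, so it is strictly increasing on $[1,\infty)$. If $\tau>1/2$, we would get $|J(0)|=|J(2\tau)|>|J(1)|$. Hence $\rho(M)\le1/2$, and Lemma 3.2 applies.

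For (iii) and (iv), we test (3.3) on short geodesics. Let $c$ be a unit speed geodesic, and identify the tangent spaces along $c$ by parallel transport. For a unit vector $w$, put
$$k(r)=\langle K(r)w,w\rangle\ge0,\qquad k_0=k(0),\qquad k_1=k'(0).$$
The Jacobi field $j$ with $j(0)=w$ and $j'(0)=0$ satisfies
$$j(r)=w+\frac{r^2}2K(0)w+\frac{r^3}6K'(0)w+O(r^4),\qquad |j(r)|^2=1+k_0r^2+\frac{k_1}3r^3+O(r^4).$$
For small $s>0$, consider $\gamma(t)=c(s(t-\tau))$ and $J(t)=j(s(t-\tau))$. All error terms below are uniform in $\tau\in(0,1)$.

The curvature operator along $\gamma$ is $O(s^2)$, so $S_1=\mathrm{id}+O(s^2)$. Hence $a^*$ and $b$ both equal $w+O(s^2)$, and the cosine of the angle between them is $1-O(s^4)$. Since $a=j(-s\tau)$ and $b=j(s(1-\tau))$, we obtain

$$\frac{\langle a^*,b\rangle^2}{|a^*|^2}-|a|^2=k_0(1-2\tau)s^2+\frac{k_1}3\big(\tau^3+(1-\tau)^3\big)s^3+O(s^4). \tag{3.4}$$

As $\langle a^*,b\rangle>0$ for small $s$, Lemma 3.3 applies whenever $k_0>0$ and (3.4) is positive.

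(iii) Choose $c$ and $w$ with $k_0>0$. For each fixed $\tau<1/2$, the expression (3.4) is positive when $s$ is small. Hence $\theta(M)\ge1/2$.

(iv) Suppose that $K$ were constant along every geodesic. Then every Jacobi field with $Y(0)=0$ would satisfy $|Y(-1)|=|Y(1)|$, and all reflections would be isometries. Since $M$ is not symmetric, we can therefore choose $c$ and $w$ with $k_1\ne0$. After reversing $c$ if necessary, $k_1>0$. As $k\ge0$, this forces $k_0>0$. Now take
$$\tau=\frac12+\frac{k_1}{48k_0}\,s .$$
Then (3.4) equals
$$\Big(-\frac{k_1}{24}+\frac{k_1}{12}\Big)s^3+O(s^4),$$
which is positive for small $s$. Hence $\theta(M)\ge\tau>1/2$. $\square$

Curvature bounds control how far $\theta(M)$ can exceed $1/2$.

**Theorem 3.5.** *Let $0\le\alpha\le\beta$ and $\beta>0$. If the sectional curvature of $M$ lies in $[-\beta^2,-\alpha^2]$, then*
$$\theta(M)\le\frac{\beta}{\alpha+\beta}.$$
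*For every such pair $\alpha,\beta$, equality holds for some Hadamard surface satisfying these bounds. Consequently, the set of all values of $\theta$ is $\{0\}\cup[1/2,1]$.*

*Proof.* Let $J$ satisfy (3.1) along a geodesic of speed $s$. Since $J$ is not parallel, $s>0$. The tangential part of $J$ is parallel, so the normal part $J^\perp$ also satisfies (3.1). In particular, $J^\perp$ never vanishes.

The inequality $|J^\perp|''\ge\alpha^2s^2|J^\perp|$ gives
$$|J^\perp(0)|\ge\cosh(\alpha s\tau)\,|J^\perp(\tau)| .$$
In a parallel frame, $J^\perp(t)=J^\perp(\tau)+\int_\tau^t(t-r)K(r)J^\perp(r)\,dr$, with $\|K\|\le\beta^2s^2$. Iterating this identity gives
$$|J^\perp(1)|\le\cosh(\beta s(1-\tau))\,|J^\perp(\tau)| .$$
Hence $\alpha\tau\le\beta(1-\tau)$. Thus $\rho(M)\le\beta/(\alpha+\beta)$, and Lemma 3.2 proves the bound.

For the equality case, choose a smooth function $\kappa:\mathbb R\to[\alpha,\beta]$ such that, for every integer $m\ge2$,
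$$\kappa=\alpha\ \text{ on }[4m-1,\,4m-1/m],\qquad \kappa=\beta\ \text{ on }[4m,\,4m+1].$$
Let $\varphi''=\kappa^2\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. Then $\varphi\ge1$, so $dr^2+\varphi(r)^2dz^2$ is a complete metric on $\mathbb R^2$. Its curvature is $-\kappa^2$.

Fix $0<\tau<\beta/(\alpha+\beta)$. Along the geodesic $\gamma(t)=(4m+t-\tau,0)$, let $J$ be a normal Jacobi field with $|J(\tau)|=1$ and $J'(\tau)=0$. Then
$$|b|=\cosh(\beta(1-\tau)),\qquad |a|\to\cosh(\alpha\tau)\quad\text{as }m\to\infty .$$
Thus $|a|<|b|$ for large $m$. In the parallel frame formed by the tangent and the normal, $S_1$ is diagonal with positive entries. Hence $a^*$ is a positive multiple of $b$, and (3.3) holds. By Lemma 3.3, $\theta\ge\tau$ for this surface. Letting $\tau\uparrow\beta/(\alpha+\beta)$ proves the equality. The last assertion follows by varying $\alpha$ and using Theorem 3.4. $\square$

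## 4. Application and example

We finish by making the results explicit on symmetric spaces, and by giving a closed-form example on the Poincaré half plane.

If $M$ is symmetric, then $K_\xi=-R(\cdot,\xi)\xi$ is parallel along $\gamma_\xi$. Solving the Jacobi equation gives
$$Q_\lambda(\xi)=K_\xi^{1/2}\tanh\big(\lambda K_\xi^{1/2}\big).$$
By Theorem 3.4, a nonexpansive $P_\lambda$ forces $f_{\lambda/2}$ to be convex, and the factor $1/2$ cannot be lowered unless $M$ is flat. This applies, for instance, to the positive definite matrices of size at least two with the affine invariant metric.

In the hyperbolic space of curvature $-1$, put $s=|\nabla f|$ and let $\Pi$ be the orthogonal projection onto $(\nabla f)^\perp$. Theorem 2.4 says that, for $f\in C^2$, the envelope $f_\lambda$ is convex if and only if

$$\operatorname{Hess}f+s\tanh(\lambda s)\,\Pi\ge0 . \tag{4.1}$$

In this space we also have $\|S_\lambda^{-1}\|\le1/\lambda$ and, for $s>0$,
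$$D_\lambda(\nabla f)=\lambda^{-1}\mathrm{id}+\big(s\coth(\lambda s)-\lambda^{-1}\big)\Pi .$$
Hence, by Lemma 2.3(a), a $C^2$ function that is bounded from below has a nonexpansive $P_\lambda$ provided that

$$\operatorname{Hess}f+\big(s\coth(\lambda s)-\lambda^{-1}\big)\Pi\ge0 . \tag{4.2}$$

The second terms in (4.1) and (4.2) are nonnegative, and they are read as $0$ when $s=0$.

**Example 4.1.** On $\mathbb H=\{(u,v):v>0\}$ with the metric $(du^2+dv^2)/v^2$, consider
$$f(u,v)=\frac{1+u^2+3v^2}{v}.$$
We show that $f$ is not even quasiconvex, that $f_\lambda$ is convex for $\lambda\ge\frac14\log2$, and that $P_\lambda$ is nonexpansive for $\lambda\ge\frac34$.

Put $\omega=(1+u^2)/v^2$. In the orthonormal frame $v\partial_u$, $v\partial_v$,
$$\nabla f=(\xi_1,\xi_2)=\big(2u,\ (3-\omega)v\big),\qquad \operatorname{Hess}f=v\begin{pmatrix}\omega-1&0\\0&\omega+3\end{pmatrix}.$$
At $(0,2)$, the function has a strict local maximum along the geodesic tangent to $\partial_u$. Thus $f$ is not quasiconvex, and $\partial f$ is not monotone.

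Where $\omega\ge1$, the Hessian is nonnegative, so (4.1) and (4.2) hold. Where $\omega<1$, we have $v>1$, $\xi_1^2\le4\omega v^2$ and $2<2v<s\le3v$. There the lower right entry of $\operatorname{Hess}f+\frac s3\Pi$ is positive, and its determinant is
$$v^2(\omega-1)(\omega+3)+\frac{v}{3s}\big((\omega+3)\xi_2^2-(1-\omega)\xi_1^2\big).$$
This is at least
$$v^2\Big((\omega-1)(\omega+3)+\frac{(\omega+3)(3-\omega)^2-4\omega(1-\omega)}9\Big)=\frac{v^2}9\big(5\omega+10\omega^2+\omega^3\big)>0 .$$
Hence $\operatorname{Hess}f+\frac s3\Pi>0$ in this region. Since $s>2$, we have $\tanh(\lambda s)\ge\frac13$ for $\lambda\ge\frac14\log2$, and $\coth(\lambda s)-\frac1{\lambda s}\ge\frac13$ for $\lambda\ge\frac34$. This gives (4.1) and (4.2) in the stated ranges.
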